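# The Role of Order Imbalance in Contextual Brokerage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a broker needs to know about the noise in traders' valuations in order to learn faster. In linear contextual brokerage with $d$ features, $T$ rounds and noise densities bounded by $L$, the regret under 2-bit feedback is known to be of order $\sqrt{LdT}$, up to a logarithmic factor. We show that this rate is the cost of not knowing one number per round: the expected excess supply at the market value, which we call the *imbalance*. If the imbalance is known, as it is for symmetric noise, the minimax regret is $\Theta\big((d\ln T)^{2/3}T^{1/3}\big)$, even if the noise laws change adversarially and obey no density bound. If it is an unknown constant, as it is for i.i.d. noise, the regret grows by an additive, dimension-free $\Theta(\sqrt{LT})$. Under full feedback, the known rate $Ld\ln T$ becomes $d\ln T$ and $(L+d)\ln T$, respectively. For horizons polynomially large in $d$ and $L$, these rates are tight up to universal constants.

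## 1 Introduction

Online brokerage, introduced by Bolić, Cesari and Colomboni [3], models an intermediary in an over-the-counter market who quotes one price to two traders. Each trader buys if the price is low enough and sells otherwise. Bachoc, Cesari and Colomboni [1] studied the contextual problem, in which valuations are zero-mean perturbations of a market value that is linear in $d$ observed features. When the broker sees only the traders' decisions, they proved that the regret is of order $\sqrt{LdT}$, up to a factor $\sqrt{\ln T}$.

Their algorithm learns only from rounds in which it quotes a uniformly random price. It discards the traders' reactions to all its other quotes. A real broker does otherwise, and lowers the quote when sellers keep outnumbering buyers. The difficulty is that this adjustment leads to a *median* of the valuations, whereas the gain from trade is maximized at their *mean*. The lower bound of [1] exploits the difference by skewing the noise in a new, unknown way along each of the $d$ context directions.

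That construction leaves out the most common noise models, such as symmetric noise, i.i.d. noise, and noise with a known law. This raises the question we answer here.

> *What must the broker know about the noise for the ordinary order flow to be useful, and how much is the order flow then worth?*

### 1.1 Setting

We work in the model of [1]. We write $\wedge$ and $\vee$ for minimum and maximum, $[n]=\{1,\dots,n\}$, and $\|v\|_A^2=v^\top Av$. The horizon $T\ge2$ is known, and
$$D:=d\ln(1+T)\ge d,\qquad \Psi:=D^{2/3}T^{1/3}.$$

**Online protocol.** In each round $t\in[T]$:

- Two traders with hidden valuations $V_t,W_t\in[0,1]$ arrive.
- The broker sees a context $c_t\in[0,1]^d$ and quotes $P_t\in[0,1]$.
- The traders trade if $P_t$ lies between their valuations.
- The broker sees $\mathbb I\{P_t\le V_t\}$ and $\mathbb I\{P_t\le W_t\}$. This is *2-bit feedback*.

**Market value and contexts.** The contexts form an arbitrary deterministic sequence. The following holds throughout.

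**Assumption 1.1.** For an unknown $\phi\in[0,1]^d$, the market values are $m_t=c_t^\top\phi\in[0,1]$. The valuations are $V_t=m_t+\xi_t$ and $W_t=m_t+\zeta_t$, where $\xi_1,\zeta_1,\xi_2,\zeta_2,\dots$ are independent, centered and atomless.

The noise laws may differ between traders and between rounds. We assume that they have densities bounded by a known $L\ge1$ only where we say so.

**Imbalance.** The observed excess supply is $Y_t:=1-\mathbb I\{P_t\le V_t\}-\mathbb I\{P_t\le W_t\}$. At the price $m_t+x$, its mean is
$$H_t(x):=\mathbb P[\xi_t\le x]+\mathbb P[\zeta_t\le x]-1 .$$
The *imbalance* is $b_t:=H_t(0)\in[-1,1]$. We consider three cases.

- **Known.** The broker knows $b_t$ before quoting. This covers known noise laws. It also covers unknown, time-varying laws with median zero, for which $b_t=0$.
- **Constant.** We have $b_1=\dots=b_T$, with the common value unknown. This covers i.i.d. noise, and also i.i.d. noise multiplied by an arbitrary sequence of positive volatilities.
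- **$k$-predictable** ($k\ge1$). The broker has a set $\mathcal B\subset[-1,1]^T$ of at most $2^k$ sequences, and some $\beta\in\mathcal B$ has $\max_t|\beta_t-b_t|\le1/T$. The $t$-th entries are needed only in round $t$, so they may be functions of $c_t$.

**Gain from trade and regret.** A price $p$ earns $\mathrm{GFT}_t(p):=|V_t-W_t|\,\mathbb I\{V_t\wedge W_t\le p\le V_t\vee W_t\}$. The regret is
$$R_T:=\sup_{p^\star:[0,1]^d\to[0,1]}\mathbb E\sum_{t=1}^T\Big(\mathrm{GFT}_t\big(p^\star(c_t)\big)-\mathrm{GFT}_t(P_t)\Big).$$

### 1.2 Challenges and contributions

| Imbalance | 2-bit feedback | Full feedback |
|---|---|---|
| Arbitrary [1] | $\sqrt{LdT}$, up to $\sqrt{\ln T}$ | $Ld\ln T$ |
| $k$-predictable, $k\le d$ | $(d\ln T)^{2/3}T^{1/3}+\sqrt{LkT}$ | $d\ln T+Lk$ |
| Constant (e.g., i.i.d. noise) | $(d\ln T)^{2/3}T^{1/3}+\sqrt{LT}$ | $(d+L)\ln T$ |
| Known (e.g., symmetric noise) | $(d\ln T)^{2/3}T^{1/3}$ | $d\ln T$ |
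| Zero, with symmetric unimodal noise | $d\ln T$ | $d\ln T$ |

*Table 1: Minimax regret. The last four rows are proved here. Their upper bounds hold for all parameter values. They are tight up to universal constants for $d\ge2$ and $T\ge d^2$. Where $L$ appears, tightness also requires $L\ge10$ and $T\ge kL^3$, with $k=1$ in the constant case.*

1. **Known imbalance.** We attain regret $5\Psi$ with no density bound (Theorem 3.1). The analysis of [1] reduces regret to squared pricing error, which cannot give this rate: if the noise has little mass near zero, nearby quotes reveal almost nothing about the pricing error. We instead control the *product* of the pricing error and the excess supply it causes.
2. **Optimality of $T^{1/3}$.** We prove a matching lower bound, including the power of the logarithm, for one fixed symmetric law that the broker knows (Theorem 3.2). In the worst case, knowing the whole law is therefore worth no more than knowing $b_t$.
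3. **Unknown imbalance.** The broker must now learn the excess supply at a price that it cannot locate. We couple two forecasters so that their costs add (Theorems 3.1 and 3.3). For i.i.d. noise and $T\ge D^4/L^3$, the regret is $O(\sqrt{LT})$. This is the optimal rate *without contexts* [3], so adversarial contexts then cost only a constant factor.
4. **Unimodal noise and full feedback.** For symmetric unimodal noise, a deterministic algorithm has logarithmic regret with two bits (Theorem 3.4). We also determine all the full-feedback rates (Section 4).
5. **Wrong beliefs.** The guarantee degrades gradually if the imbalance is only approximately known (Theorem 5.1). However, no algorithm is optimal both for symmetric and for i.i.d. noise (Theorem 5.2).

### 1.3 Related Works

Regret minimization in bilateral trade began with [5]. For brokerage with i.i.d. valuations and no contexts, [3] proved the rates $\sqrt{LT}$ under 2-bit feedback and $L\ln T$ under full feedback. The closest work to ours is [1]. To our knowledge, its upper bounds were the best available for every class in Table 1. From [1, 3] we take the formula for the expected gain from trade, exploration by uniform prices, and the shape of the skewed densities in Appendix C.3.

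Later work on contextual brokerage treats Lipschitz market values [2] and heavy tails under full feedback [18]. Both bound regret by squared pricing error. With fixed buyer and seller roles, [9] obtains $T^{2/3}$ regret in a noisy linear model, and [8] obtains horizon-free regret in a noiseless one. In [7], the median is found by binary search in order to maximize the number of trades, without contexts.

Adjusting a quote by the observed excess supply is stochastic approximation in the sense of Robbins and Monro [15]. Our value forecaster is the Online Newton Step [11], with the projection used in [14]. Xu and Wang [17] applied the Online Newton Step to one-sided pricing with known log-concave noise, and [13] studies contextual search with bits flipped at a constant rate. Our imbalance forecasters are strongly convex gradient descent [11] and a form of Prod [6]. These components are standard. What is new is the pair of signals we send them and their joint analysis.

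Our lower bounds use a sequential form of Assouad's method [16]. Response curves that are flat near a threshold are familiar hard instances in active learning [4]. Geometrically growing feature vectors give logarithmic factors in lower bounds for linear bandits [12].

## 2 Structural and Technical Results

Let $r_t(p):=\mathbb E[\mathrm{GFT}_t(m_t)-\mathrm{GFT}_t(p)]$. Our starting point is that this loss is at most the price distortion times the quantity distortion, as in Harberger's deadweight-loss triangle [10]. The identity below is due to [1, 3], and we include a short proof.

**Lemma 2.1.** *For $p\in[0,1]$ and $x=p-m_t$,*
$$0\le r_t(p)=\int_0^x u\,\mathrm dH_t(u)\le x\big(H_t(x)-b_t\big).$$
*If the densities are bounded by $L$, then also $(H_t(x)-b_t)^2\le2L\,x\,(H_t(x)-b_t)$.*

*Proof.* Since there are no atoms, almost surely
$$\mathrm{GFT}_t(p)=(\xi_t-\zeta_t)\big(\mathbb I\{\xi_t>x\}-\mathbb I\{\zeta_t>x\}\big).$$
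The cross terms have mean zero, because $\xi_t$ and $\zeta_t$ are independent and centered. Hence $\mathbb E[\mathrm{GFT}_t(p)]=\int_x^\infty u\,\mathrm dH_t(u)$, which gives the identity. The two inequalities hold because $H_t$ is nondecreasing. For the last claim, $H_t$ is also $2L$-Lipschitz. ∎

In particular, $R_T=\mathbb E\sum_tr_t(P_t)$, with every term in $[0,1]$.

**The value forecaster.** Start from $A_0=I$ and $\theta_1=0$. In round $t$, compute
$$\hat\phi_t:=\arg\min\big\{\|\theta-\theta_t\|_{A_{t-1}}:\ c_t^\top\theta\in[0,1]\big\},$$
and output $M_t:=c_t^\top\hat\phi_t$. On receiving a real signal $G_t$, set
$$A_t:=A_{t-1}+c_tc_t^\top,\qquad\theta_{t+1}:=\hat\phi_t-\tfrac12G_tA_t^{-1}c_t .$$
The projection is a move along $A_{t-1}^{-1}c_t$, so a round takes $O(d^2)$ operations. We write $X_t:=M_t-m_t$.

**Lemma 2.2.** *If $\mathbb E[G_t^2]\le\sigma^2$ for all $t$, then $\mathbb E\sum_t(G_tX_t-X_t^2)\le d+\sigma^2D/4$.*

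The proof is in Appendix A.1.

A second forecaster outputs a guess $B_t\in[-1,1]$ of the imbalance and receives a signal $G_t'$. Let $\mathbb E_t$ denote expectation given the rounds before $t$, which determine $M_t$ and $B_t$. Define
$$h_t:=H_t(X_t)-b_t,\qquad\varepsilon_t:=B_t-b_t,\qquad S:=\mathbb E\sum_tX_th_t .$$
By Lemma 2.1, $S$ bounds the regret of the prices $M_t$.

At the price $M_t$, the unexpected excess supply $Y_t-B_t$ has mean $h_t-\varepsilon_t$. The broker cannot tell whether it comes from a wrong price or from a wrong guess of the imbalance. The next lemma shows that it suffices to send it to both forecasters, with opposite signs.

**Lemma 2.3.** *Let $\gamma\in(0,1]$. Suppose that, for all $t$,*
$$\mathbb E_t[G_t]=X_t+\frac{h_t-\varepsilon_t}{\gamma},\qquad\mathbb E_t[G_t^2]\le\frac9{\gamma^2}.$$

1. *If $B_t=b_t$ for all $t$, then $S\le4D/\gamma$.*
2. *If the densities are bounded by $L$ and $\mathbb E_t[G'_t]=X_t-\frac{h_t-\varepsilon_t}{2L}$ for all $t$, then*
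$$S\le\frac{8D}\gamma+2\Gamma,\qquad\text{where}\quad\Gamma:=\mathbb E\sum_t\Big(G_t'\varepsilon_t-\frac{\varepsilon_t^2}{4L}\Big).$$

*Proof.* We have $\mathbb E_t[G_tX_t-X_t^2]=X_t(h_t-\varepsilon_t)/\gamma$. Lemma 2.2 therefore gives
$$S-\mathbb E\sum_tX_t\varepsilon_t\le\gamma d+\frac{9D}{4\gamma}\le\frac{4D}\gamma .$$
This proves the first claim. For the second, use $2h_t\varepsilon_t\le h_t^2+\varepsilon_t^2$ to get
$$X_t\varepsilon_t=\mathbb E_t[G_t'\varepsilon_t]+\frac{h_t\varepsilon_t-\varepsilon_t^2}{2L}\le\mathbb E_t[G_t'\varepsilon_t]-\frac{\varepsilon_t^2}{4L}+\frac{h_t^2}{4L}.$$
By Lemma 2.1, the last term is at most $X_th_t/2$. Hence $S\le4D/\gamma+\Gamma+S/2$. ∎

The density bound enters only through $\Gamma$, and the dimension only through $D/\gamma$. This is why the two costs add. It remains to make $\Gamma$ small.

**Lemma 2.4.**

1. *(Gradient forecaster.) Let $B_1=0$, and let $B_{t+1}$ be $B_t-\frac{2L}{t+4L}G_t'$ clipped to $[-1,1]$. If the imbalance is constant, then*
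$$\Gamma\le1+L\sum_t\frac{\mathbb E[G_t'^2]}{t+4L}.$$
2. *(Weighted forecaster with parameter $\rho$.) Let $w_1$ be uniform on $\mathcal B$, and set*
$$B_t=\sum_{\beta\in\mathcal B}w_t(\beta)\beta_t,\qquad w_{t+1}(\beta)=w_t(\beta)\Big(1+\frac\rho{8L}G_t'(B_t-\beta_t)\Big).$$
*Suppose that $|G_t'|\le1/\rho$, $\mathbb E_t[G_t'^2]\le2/\rho$ and $|\mathbb E_t[G_t']|\le2$ for all $t$. If the imbalance is $k$-predictable, then $\Gamma\le6Lk/\rho+3$.*

The proof is in Appendix A.2.

## 3 Learning from the Order Flow

Algorithm 1 uses both kinds of rounds. Rare uniform quotes estimate the pricing error, and all other quotes estimate the unexpected excess supply.

The intuition for the rate is as follows. With $n$ uniform quotes, pricing errors are of order $\sqrt{D/n}$. Following the order flow keeps the total quantity distortion of order $\sqrt{DT}$. The regret is then about $n+\sqrt{D/n}\cdot\sqrt{DT}$, which is smallest for $n$ of order $\Psi$.

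> **Algorithm 1.** Inputs: $\gamma>0$, $\mu\in[0,\frac12]$, probabilities $\rho_t\in(0,\frac12]$, and an imbalance forecaster.
>
> For $t=1,\dots,T$:
>
> 1. Observe $c_t$, and obtain $M_t$ and $B_t$ from the two forecasters.
> 2. With probability $\rho_t$, quote $P_t$ uniformly in $[0,1]$, and set $\hat X_t:=\big(M_t-\frac{1-Y_t}2\big)/\rho_t$ and $\hat H_t:=0$.
> 3. Otherwise, quote $P_t:=M_t$, and set $\hat X_t:=0$ and $\hat H_t:=(Y_t-B_t)/(1-\rho_t)$.
> 4. Send $G_t:=\hat X_t+\hat H_t/\gamma$ to the value forecaster and $G_t':=\hat X_t-\mu\hat H_t$ to the imbalance forecaster.

**Theorem 3.1.** *Run Algorithm 1 with $\gamma=(D/T)^{1/3}$. In parts 2 and 3, assume that the densities are bounded by $L$, and take $\mu=1/(2L)$.*

1. *If the imbalance is known, take $B_t=b_t$ and $\rho_t=\gamma^2$. Then $R_T\le5\Psi$.*
2. *If it is constant, take the gradient forecaster and $\rho_t=\gamma^2\vee\sqrt{L/(t+4L)}$. Then $R_T\le9\Psi+10\sqrt{LT}+2$.*
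3. *If it is $k$-predictable, take the weighted forecaster and $\rho_t=\rho=\gamma^2\vee\sqrt{Lk/T}$. Then $R_T\le9\Psi+13\sqrt{LkT}+6$.*

*If a prescribed $\rho_t$ exceeds $1/2$, then the stated bound exceeds $T$ and holds for any algorithm.*

*Proof.* Note that $\gamma^2T=D/\gamma=\Psi$ and $\sqrt{L/(t+4L)}\le1/2$. If some $\rho_t>1/2$, then either $T<2\Psi$ or, in part 3, $T<2\sqrt{LkT}$. So we may assume $\gamma^2\le\rho_t\le1/2$.

If $U$ is an independent uniform price, then $\mathbb P[U\le V_t]=\mathbb P[U\le W_t]=m_t$. Since $(1-Y_t)/2$ is the average of the two bits,
$$\mathbb E_t[\hat X_t]=X_t,\qquad\mathbb E_t[\hat H_t]=H_t(X_t)-B_t=h_t-\varepsilon_t .\tag{1}$$
From $|M_t-\frac{1-Y_t}2|\le1$ and $|Y_t-B_t|\le2$, we also get
$$\hat X_t\hat H_t=0,\qquad|\hat X_t|\le\frac1{\rho_t},\qquad\mathbb E_t[\hat X_t^2]\le\frac1{\rho_t},\qquad|\hat H_t|\le4,\qquad\mathbb E_t[\hat H_t^2]\le8 .\tag{2}$$
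Consequently,
$$\mathbb E_t[G_t^2]\le\frac9{\gamma^2},\qquad|G_t'|\le\frac1{\rho_t},\qquad\mathbb E_t[G_t'^2]\le\frac1{\rho_t}+2\le\frac2{\rho_t},\qquad|\mathbb E_t[G_t']|\le2 .$$
Thus Lemmas 2.3 and 2.4 apply. A uniform quote costs at most $1$, and the quote $M_t$ costs at most $X_th_t$, which is nonnegative. Hence
$$R_T\le\sum_t\rho_t+S .$$

In part 1, this is at most $\Psi+4\Psi$.

In part 2, $\sum_t\sqrt{L/(t+4L)}\le2\sqrt{LT}$. So $\sum_t\rho_t\le\Psi+2\sqrt{LT}$, and
$$\Gamma\le1+\sum_t\frac{2L}{(t+4L)\rho_t}\le1+2\sum_t\sqrt{\frac L{t+4L}}\le1+4\sqrt{LT}.$$

In part 3, $\rho T\le\Psi+\sqrt{LkT}$ and $\Gamma\le6\sqrt{LkT}+3$.

In both of these parts, $S\le8\Psi+2\Gamma$ completes the proof. ∎

Part 3 also covers unannounced regime changes. Sequences with at most $K$ constant pieces can be approximated within $1/T$ by a set of at most $T^{2K}$ sequences. For such imbalances, the regret is $O\big(\Psi+\sqrt{LKT\ln T}\big)$.

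We turn to lower bounds. The first uses a noise law whose distribution function grows cubically around its median. A quote at distance $x$ from the market value then costs about $x^4$, and its Fisher information is also about $x^4$. No quote buys information at less than a constant unit cost, so locating the value within $\Delta$ costs about $\Delta^{-2}$. Failing to locate it for $n$ rounds costs about $n\Delta^4$. The two costs balance at $n^{1/3}$. We embed order $d\ln T$ such problems in one instance, one for each of the leading binary digits of the coordinates of $\phi$.

**Theorem 3.2.** *There is an even density $f\le10$ with the following property. For all $d\ge2$ and $T\ge d^2$, there are contexts such that every 2-bit algorithm has*
$$R_T\ge\Psi/20000$$
*for some $\phi$, on an instance satisfying Assumption 1.1 in which every $\xi_t$ and $\zeta_t$ has density $f$.*

**Theorem 3.3.** *There is a universal $c>0$ with the following property. Let $d\ge2$, $L\ge10$, $k\in[d]$ and $T\ge d^2\vee kL^3$. There is a set $\mathcal B$ of at most $2^k$ sequences such that every 2-bit algorithm has*
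$$R_T\ge c\big(\Psi+\sqrt{LkT}\big)$$
*on some instance with densities bounded by $L$ and $(b_t)_t\in\mathcal B$. For $k=1$, the instance has i.i.d. noise.*

The proofs are in Appendices C.2 and C.3. Both results hold even if the contexts are announced in advance.

The hard law in Theorem 3.2 is bimodal: few traders value the asset close to its market value. For symmetric unimodal noise, exploration is unnecessary.

**Theorem 3.4.** *Suppose that each $\xi_t$ and $\zeta_t$ has an even density that is nonincreasing on $(0,\infty)$. These densities may be unknown, unbounded and time-varying. Quoting $P_t=M_t$ and sending $G_t=2Y_t$ to the value forecaster gives $R_T\le2D$.*

*Proof.* The function $H_t$ is odd and is concave on $[0,1]$, with $H_t(0)=0$ and $H_t(1)=1$. So $xH_t(x)\ge x^2$ on $[-1,1]$. By Lemma 2.1, and then Lemma 2.2 with $\sigma=2$,
$$R_T\le\mathbb E\sum_tX_tH_t(X_t)\le\mathbb E\sum_t\big(2X_tH_t(X_t)-X_t^2\big)\le d+D .\qquad∎$$

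## 4 Full Feedback

Now suppose that $V_t$ and $W_t$ are disclosed after each round. The algorithm of [1] regresses the valuations on the contexts and has regret $O(Ld\ln T)$. The order flow remains useful here, because it is most informative exactly when the density near the market value is large and errors are expensive. Both of our estimates are now available in every round.

> **Algorithm 2.** Inputs: $\mu\in[0,\frac12]$ and an imbalance forecaster.
>
> For $t=1,\dots,T$:
>
> 1. Observe $c_t$, obtain $M_t$ and $B_t$, and quote $P_t:=M_t$.
> 2. Set $\hat X_t:=M_t-(V_t+W_t)/2$ and $\hat H_t:=Y_t-B_t$.
> 3. Send $G_t:=\hat X_t+\hat H_t$ and $G_t':=\hat X_t-\mu\hat H_t$ to the two forecasters.

**Theorem 4.1.** *Run Algorithm 2. In parts 2 and 3, assume that the densities are bounded by $L$, and take $\mu=1/(2L)$.*

1. *If the imbalance is known, $B_t=b_t$ gives $R_T\le4D$.*
2. *If it is constant, the gradient forecaster gives $R_T\le8(d+L)\ln(1+T)+2$.*
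3. *If it is $k$-predictable, the weighted forecaster with $\rho=1/2$ gives $R_T\le8D+24Lk+6$.*

The proof is in Appendix B. All three bounds are optimal, as we prove in Appendix C.4.

**Theorem 4.2.** *There is a universal $c>0$ such that the following hold under full feedback, for $d\ge2$ and $T\ge d^2$.*

1. *For one fixed, known, even and unimodal noise density bounded by $4$, every algorithm has $R_T\ge cD$ on some instance.*
2. *If $L\ge10$ and $T\ge L^3$, every algorithm has $R_T\ge c(d+L)\ln(1+T)$ on some instance with i.i.d. noise of density at most $L$.*
3. *If $L\ge10$, $k\in[d]$ and $T\ge kL^3$, there is a set $\mathcal B$ of at most $2^k$ sequences such that every algorithm has $R_T\ge c(D+Lk)$ on some instance with densities bounded by $L$ and $(b_t)_t\in\mathcal B$.*

Part 1 also shows that Theorem 3.4 is tight. For symmetric unimodal noise, two bits give the same minimax rate as full feedback.

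## 5 Beyond Exact Knowledge of the Imbalance

We return to 2-bit feedback. First, the $T^{1/3}$ rate tolerates errors in the broker's beliefs.

**Theorem 5.1.** *Suppose that the broker receives $B_t\in[-1,1]$ before each round, and that $\sum_t(B_t-b_t)^2\le E$ for a known $E$. Then it can achieve*
$$R_T\le5\Lambda,\qquad\text{where }\Lambda:=\big(D(D+E)T\big)^{1/3}.$$

*Proof.* Let $\rho=\Lambda/T$ and $\gamma=(D+E)/\Lambda$, so that $\gamma D/\rho=(D+E)/\gamma=\Lambda$. If $\rho>1/2$, the claim is trivial. Otherwise, run Algorithm 1 with $\rho_t=\rho$ and the modified signal $G_t=2\hat X_t+\hat H_t/\gamma$.

By (2), $\mathbb E_t[G_t^2]\le4/\rho+8/\gamma^2$. By (1) and Lemma 2.2,
$$\mathbb E\sum_t\big(\gamma X_t^2+X_t(h_t-\varepsilon_t)\big)\le\gamma d+\frac{\gamma D}\rho+\frac{2D}\gamma\le2\Lambda+\frac{2D}\gamma .$$
Since $X_t\varepsilon_t-\gamma X_t^2\le\varepsilon_t^2/(4\gamma)$, we get $S\le2\Lambda+(2D+E/4)/\gamma\le4\Lambda$. Exploration adds at most $\rho T=\Lambda$. ∎

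Taking $B_t=0$ and $E=T$ gives sublinear regret for all atomless noise. Thus the linear lower bound of [1, Theorem 5.2] needs atoms: unbounded densities alone do not prevent learning.

Second, one might hope for a single algorithm that achieves $T^{1/3}$ when the noise happens to be symmetric and $\sqrt T$ otherwise. No such algorithm exists, even without contexts.

**Theorem 5.2.** *For each $L\ge2$, there is an instance with a constant context and symmetric i.i.d. noise of density at most $L$ with the following property. Suppose that a 2-bit algorithm has regret at most $R$ on it, where $R\ge L^2$. Then the algorithm has regret at least*
$$2^{-21}\,\frac{LT}R-R$$
*on another instance with the same context and i.i.d. noise of density at most $L$.*

The proof is in Appendix C.5. For fixed $L$, regret $\widetilde O(T^{1/3})$ under symmetric noise therefore forces regret $\widetilde\Omega(T^{2/3})$ under i.i.d. noise.

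## 6 Conclusions

The regret of contextual brokerage splits into two costs. Learning the market value costs $(d\ln T)^{2/3}T^{1/3}$ and needs no density bound. Learning the imbalance accounts for the $\sqrt T$ term and for all dependence on $L$. The rate $\sqrt{LdT}$ of [1] arises when the imbalance hides $d$ bits.

Our algorithms for unknown imbalance use $L$, and we leave open whether the additive rates can be attained without knowing it. We also leave open the exact rates for horizons shorter than those in Table 1, and the optimal dependence on $E$ in Theorem 5.1.

## A Missing Proofs of Structural and Technical Results

### A.1 Proof of Lemma 2.2

Expanding the update gives
$$\|\theta_{t+1}-\phi\|_{A_t}^2=\|\hat\phi_t-\phi\|^2_{A_{t-1}}+X_t^2-G_tX_t+\tfrac14G_t^2\|c_t\|^2_{A_t^{-1}} .$$
The convex set onto which we project contains $\phi$, so $\|\hat\phi_t-\phi\|_{A_{t-1}}\le\|\theta_t-\phi\|_{A_{t-1}}$. Summing over $t$ and using $\|\phi\|_2^2\le d$,
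$$\sum_t(G_tX_t-X_t^2)\le d+\tfrac14\sum_tG_t^2\|c_t\|^2_{A_t^{-1}} .$$
The matrices $A_t$ are deterministic, and
$$\|c_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$
These terms sum to at most $\ln\det A_T\le d\ln(\operatorname{tr}A_T/d)\le D$. Taking expectations concludes the proof. ∎

### A.2 Proof of Lemma 2.4

*Part 1.* Let $n_t=t+4L$. The imbalance is a fixed point of $[-1,1]$, so clipping gives $\varepsilon_{t+1}^2\le(\varepsilon_t-2LG_t'/n_t)^2$. Rearranging,
$$G_t'\varepsilon_t-\frac{\varepsilon_t^2}{4L}\le\frac{n_{t-1}\varepsilon_t^2-n_t\varepsilon_{t+1}^2}{4L}+\frac{LG_t'^2}{n_t}.$$
The first term on the right telescopes to at most $\varepsilon_1^2\le1$.

*Part 2.* Let $\eta=\rho/(8L)$. Since $|\eta G_t'(B_t-\beta_t)|\le1/4$, the weights stay positive. By the definition of $B_t$, their sum stays equal to $1$.

Let $\beta\in\mathcal B$ be within $1/T$ of $(b_t)_t$, and put $\tilde\varepsilon_t=B_t-\beta_t$. From $w_{T+1}(\beta)\le1$ and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
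$$\sum_t\big(G_t'\tilde\varepsilon_t-\eta G_t'^2\tilde\varepsilon_t^2\big)\le\frac{k\ln2}\eta\le\frac{6Lk}\rho .$$
Since $\eta\,\mathbb E_t[G_t'^2]\le1/(4L)$, this gives
$$\mathbb E\sum_t\Big(G_t'\tilde\varepsilon_t-\frac{\tilde\varepsilon_t^2}{4L}\Big)\le\frac{6Lk}\rho .$$
Finally, $|\varepsilon_t-\tilde\varepsilon_t|\le1/T$, $|\varepsilon_t^2-\tilde\varepsilon_t^2|\le4/T$ and $|\mathbb E_t[G_t']|\le2$. So replacing $\tilde\varepsilon_t$ by $\varepsilon_t$ adds at most $3/T$ per round. ∎

## B Missing Upper Bound Proofs

### B.1 Proof of Theorem 4.1

The identities (1) hold for Algorithm 2. Moreover $|\hat X_t|\le1$ and $|\hat H_t|\le2$, so $|G_t|\le3$ and $|G_t'|\le2$. Lemma 2.3 therefore applies with $\gamma=1$, and $R_T\le S$ by Lemma 2.1. This proves part 1.

In parts 2 and 3, we have $R_T\le8D+2\Gamma$. Lemma 2.4 gives $\Gamma\le1+4L\ln(1+T)$ and $\Gamma\le12Lk+3$, respectively. ∎

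## C Missing Lower Bound Proofs

### C.1 A sequential Assouad lemma

Write $\mathrm{Hel}^2(\kappa,\kappa')=\int(\sqrt{\mathrm d\kappa}-\sqrt{\mathrm d\kappa'})^2$. This quantity is subadditive over product measures and does not increase under measurable maps.

Consider instances indexed by $\omega\in\{0,1\}^Q$, all with the same contexts, and disjoint blocks of rounds $I_1,\dots,I_Q$. Let $\omega^q$ be $\omega$ with bit $q$ flipped. In instance $\omega$, let $r_t^\omega(p)$ be the loss of price $p$ in round $t$, and let $\kappa_t^\omega(p)$ be the law of the resulting feedback. Fix an algorithm, draw $\omega$ uniformly, and let $\bar R$ be the average regret.

**Lemma C.1.** *Suppose that there are $a>0$ and nonnegative functions $\iota^\omega_{q,t}$ such that, for all $\omega$, $q$ and $p$:*

- *(a) for $t\in I_q$, $\ r_t^\omega(p)+r_t^{\omega^q}(p)\ge a/|I_q|$;*
- *(b) for $t\le\max I_q$, $\ \mathrm{Hel}^2\big(\kappa_t^\omega(p),\kappa_t^{\omega^q}(p)\big)\le\iota_{q,t}^\omega(p)+\iota_{q,t}^{\omega^q}(p)$.*

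*Let $\mathcal I:=\mathbb E\sum_q\sum_{t\le\max I_q}\iota^\omega_{q,t}(P_t)$. Then $\bar R\ge a(Q/4-\mathcal I)$. In particular:*

- *if $\mathcal I\le Q/8$, then $\bar R\ge aQ/8$;*
- *if $\mathcal I\le\lambda\bar R$, then $\bar R\ge\frac Q8\big(a\wedge\frac1\lambda\big)$.*

*Proof.* Fix $q$. Let $\mathcal F_t$ be generated by the algorithm's random seed, the bits other than $\omega_q$, and the feedback before round $t$. The price $P_t$ is $\mathcal F_t$-measurable. Put $\alpha_t=\mathbb P[\omega_q=1\mid\mathcal F_t]$ and $v_t=\alpha_t(1-\alpha_t)$, so that $v_1=1/4$.

Let $g_0,g_1$ be the densities of the round-$t$ feedback under the two values of $\omega_q$, with respect to a common measure. Let $\mathrm{Hel}_t^2$ be their squared Hellinger distance, and let $\bar g=(1-\alpha_t)g_0+\alpha_tg_1$. By Bayes' rule, $v_{t+1}=v_tg_0g_1/\bar g^2$, evaluated at the observed feedback. Hence
$$\mathbb E[\sqrt{v_{t+1}}\mid\mathcal F_t]=\sqrt{v_t}\int\sqrt{g_0g_1}=\sqrt{v_t}\,\big(1-\mathrm{Hel}_t^2/2\big).$$
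By Jensen's inequality, $\mathbb E[v_{t+1}\mid\mathcal F_t]\ge v_t-v_t\mathrm{Hel}_t^2$.

For nonnegative $\mathcal F_t$-measurable $z_0,z_1$, we have
$$v_t(z_0+z_1)\le(1-\alpha_t)z_0+\alpha_tz_1=\mathbb E[z_{\omega_q}\mid\mathcal F_t].$$
Applying this to (b) gives, for $t\in I_q$,
$$\mathbb E[v_t]\ge\frac14-\mathbb E\sum_{s\le\max I_q}\iota^\omega_{q,s}(P_s).$$
Applying it to (a) gives $\mathbb E[r_t^\omega(P_t)]\ge a\,\mathbb E[v_t]/|I_q|$. Summing over $t\in I_q$ and over $q$ proves $\bar R\ge a(Q/4-\mathcal I)$.

For the last claim, either $\lambda\bar R\ge Q/8$ or $\mathcal I\le Q/8$. ∎

### C.2 Proof of Theorem 3.2

**Contexts.** Let
$$N=\big\lceil\tfrac1{14}\log_2T\big\rceil,\qquad Q=(d-1)N,\qquad\nu=T/Q,\qquad n=\lfloor\nu\rfloor .$$
We have $N\le2^{N-1}\le T^{1/14}$ and $d\le\sqrt T$, so $\nu\ge T^{3/7}$. Also $\log_2T\ge\ln(1+T)$, since $T\ge4$. It follows that
$$n\ge\nu/2,\qquad2^N\le2\nu^{1/6},\qquad Q\ge D/28 .$$

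Fix $0<\Delta\le\nu^{-1/6}/4$, so that $2^N\Delta\le1/2$. Index the bits by $q=(i,j)\in[d-1]\times[N]$. Give each a block of $n$ consecutive rounds, in lexicographic order. With $\mathbf e_1,\dots,\mathbf e_d$ the canonical basis, set
$$c_t=\tfrac14\mathbf e_d+2^j\Delta\,\mathbf e_i\quad(t\in I_{(i,j)}),\qquad\phi_d=1,\qquad\phi_i=\sum_{j=1}^N2^{-j}\omega_{(i,j)}\quad(i<d).$$
Leftover rounds come last and have context $\frac14\mathbf e_d$. All market values lie in $[\frac14,\frac34]$, so noise supported on $[-\frac14,\frac14]$ keeps the valuations in $[0,1]$.

Let $\delta_{q,t}$ be the absolute change in $m_t$ when bit $q=(i,j)$ is flipped. It equals $2^{j'-j}\Delta$ for $t\in I_{(i,j')}$, and it is zero in all other rounds. Hence
$$\delta_{q,t}=\Delta\ \text{ for }t\in I_q,\qquad\sum_{q:\,\max I_q\ge t}\delta_{q,t}^2\le\tfrac43\Delta^2\ \text{ for all }t .\tag{3}$$

**Noise.** Let $\bar u$ denote $u$ clipped to $[-\frac14,\frac14]$. Take the distribution function
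$$F(u)=\sin^2\psi(u),\qquad\psi(u)=\frac\pi4+16\pi\bar u^3 .$$
Its density on $[-\frac14,\frac14]$ is $f(u)=48\pi u^2\cos(32\pi u^3)$, which is even and at most $3\pi<10$.

Let $r(x)$ be the loss of the price $m_t+x$. By concavity of the cosine, $\cos(32\pi u^3)\ge1-64u^3$ on $[0,\frac14]$. Lemma 2.1 then gives
$$r(x)=2\int_0^{|\bar x|}uf(u)\,\mathrm du\ge96\pi\Big(\frac14-\frac17\Big)\bar x^4\ge32\,\bar x^4 .\tag{4}$$
If $|x-y|=\Delta$, then $|\bar x|\vee|\bar y|\ge\Delta/2$, so $r(x)+r(y)\ge2\Delta^4$. Thus (a) holds with $a=2n\Delta^4$.

**Information.** At offset $x$, the square roots of the two probabilities of one feedback bit form the unit vector $(\sin\psi(x),\cos\psi(x))$. A chord is no longer than its arc. So the laws of the two bits at offsets $x$ and $y$ satisfy
$$\mathrm{Hel}^2\le2\big(\psi(x)-\psi(y)\big)^2\le2(48\pi)^2(\bar x^4\vee\bar y^4)(x-y)^2\le144\pi^2(x-y)^2\big(r(x)+r(y)\big),$$
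where the last step uses (4). Thus (b) holds with $\iota^\omega_{q,t}=144\pi^2\delta_{q,t}^2\,r_t^\omega$. By (3), $\mathcal I\le\lambda\bar R$ with $\lambda=192\pi^2\Delta^2$.

**Conclusion.** Choose $\Delta=\nu^{-1/6}/4$. Then $a\ge\nu^{1/3}/256$ and $1/\lambda=\nu^{1/3}/(12\pi^2)\ge\nu^{1/3}/256$. By Lemma C.1,
$$\bar R\ge\frac{Q\nu^{1/3}}{2048}=\frac{Q^{2/3}T^{1/3}}{2048}\ge\frac\Psi{20000}.$$
Some $\omega$ has at least the average regret. ∎

### C.3 Proof of Theorem 3.3

We use a variant of the densities of [3]. For $L\ge2$, let $J_L=[\frac12-\frac1{8L},\frac12+\frac1{8L}]$. For $0\le z\le\frac1{64L}$, define
$$f_z=\mathbb I_{[0,3/8]\cup[5/8,1]}+L\,\mathbb I_{J_L}+64z\big(\mathbb I_{(1/8,1/4]}-\mathbb I_{[0,1/8]}\big).$$
This is a density on $[0,1]$ bounded by $L$, with mean $\frac12+z\in J_L$. The density $f_0$ is symmetric about $\frac12$.

Let $\ell_z(p)$ be the loss of price $p$ when both valuations have density $f_z$. By Lemma 2.1, $\ell_z(p)=L(p-\frac12-z)^2$ on $J_L$, and $\ell_z$ does not decrease as $p$ moves away from the mean. Therefore
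$$\ell_z(p)+\ell_{z'}(p)\ge\tfrac L2(z-z')^2\qquad\text{for all }p .\tag{5}$$

The densities $f_z$ and $f_{z'}$ differ only on $[0,\frac14]$, where both are at least $\frac12$. So, for the pair of valuations,
$$\mathrm{Hel}^2(f_z^{\otimes2},f_{z'}^{\otimes2})\le2\int_0^{1/4}\frac{(f_z-f_{z'})^2}{(\sqrt{f_z}+\sqrt{f_{z'}})^2}\le2^{10}(z-z')^2 .\tag{6}$$

For $p>\frac14$, the law of the two bits does not depend on $z$. For $p\le\frac14$, we have $\ell_z(p)\ge2\int_{1/4}^{3/8}(\frac12-u)\,\mathrm du=\frac3{64}$. Hence, at every price $p$, the laws of the two bits satisfy
$$\mathrm{Hel}^2\le2^{15}(z-z')^2\,\ell_z(p).\tag{7}$$

Now let $Q=k$, $\nu=T/k$ and $n=\lfloor\nu\rfloor\ge\nu/2$. Set $\Delta=(L\nu)^{-1/4}/64$, which is at most $1/(64L)$ because $\nu\ge L^3$. Block $I_q$ consists of $n$ consecutive rounds with context $\mathbf e_q$ and valuation density $f_{\Delta\omega_q}$. Accordingly, $\phi_q=\frac12+\Delta\omega_q$ for $q\le k$, and the other coordinates are zero. Leftover rounds repeat the context and density of the last block. Let $\mathcal B$ be the set of the resulting imbalance sequences.

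By (5), condition (a) holds with $a=nL\Delta^2/2\ge2^{-14}\sqrt{L\nu}$. By (7), condition (b) holds with $\iota_{q,t}^\omega=2^{15}\Delta^2r_t^\omega\,\mathbb I\{t\in I_q\}$. So $\mathcal I\le\lambda\bar R$ with $\lambda=8/\sqrt{L\nu}$, and Lemma C.1 gives
$$\bar R\ge2^{-17}\sqrt{LkT}.$$

The set $\mathcal B$ contains the zero sequence, which arises from $\omega=0$. Hence the instances of Theorem 3.2 are also admissible. The larger of the two lower bounds is at least half their sum. For $k=1$, all these instances have i.i.d. noise. ∎

### C.4 Proof of Theorem 4.2

*Part 1.* Use the contexts and parameters $Q,\nu,n$ of Appendix C.2, with $\Delta=1/(24\sqrt\nu)$. Take the noise density $f(u)=4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$.

Since $f\ge2$ on $[-\frac18,\frac18]$, an offset of size at least $\Delta/2$ costs at least $\Delta^2/2$. So (a) holds with $a=n\Delta^2/2\ge1/2304$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt f)')^2=4\pi^2$. By Cauchy–Schwarz, two translates of $f$ at distance $\delta$ have $\mathrm{Hel}^2\le4\pi^2\delta^2$. So (b) holds for the pair of valuations with $\iota_{q,t}^\omega=4\pi^2\delta_{q,t}^2$. By (3),
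$$\mathcal I\le\tfrac{16}3\pi^2\Delta^2nQ\le Q/8 .$$
Lemma C.1 gives $\bar R\ge Q/18432$, and $Q\ge D/28$.

The instances of part 1 have i.i.d. noise and zero imbalance, so they are admissible in parts 2 and 3 as well. It remains to prove the terms involving $L$.

*Part 2.* Let $\bar L=\lceil L\rceil$ and $Q=\lfloor\log_4(3T/\bar L^2)\rfloor$. Since $3T/\bar L^2\ge T/L^2\ge T^{1/3}\ge10$, we have $Q\ge\frac1{12}\log_2T$.

Let $\Delta_q=2^{-q}/(64\bar L)$ and $z=\sum_{q\le Q}\omega_q\Delta_q\le1/(64L)$. Every round has context $\mathbf e_1$ and valuation density $f_z$, with $\phi=(\frac12+z)\mathbf e_1$. The blocks are consecutive, with $|I_q|=4^{q-1}\bar L^2$. Thus $\max I_q\le4^q\bar L^2/3\le T$.

By (5), condition (a) holds with $a=|I_q|L\Delta_q^2/2=2^{-15}L$. By (6), condition (b) holds with $\iota^\omega_{q,t}=2^9\Delta_q^2$, which gives $\mathcal I\le Q/24$. Hence $\bar R\ge2^{-18}LQ$.

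*Part 3.* Use the $k$ blocks of Appendix C.3, with $\nu=T/k$ and now $\Delta=1/(64\sqrt\nu)\le1/(64L)$. The resulting set $\mathcal B$ again contains the zero sequence.

By (5), condition (a) holds with $a=nL\Delta^2/2\ge2^{-14}L$. By (6), condition (b) holds with $\iota_{q,t}^\omega=2^9\Delta^2\,\mathbb I\{t\in I_q\}$, which gives $\mathcal I\le k/8$. Hence $\bar R\ge2^{-17}Lk$. ∎

### C.5 Proof of Theorem 5.2

Let every context be $\mathbf e_1$. Instance $0$ has valuation density $f_0$. Instance $1$ has valuation density $f_\Delta$, where $\Delta=2^{-9}R^{-1/2}\le1/(64L)$. Call the two regrets $R^{(0)}\le R$ and $R^{(1)}$.

Apply Lemma C.1 with $Q=1$ and $I_1=[T]$. By (5), we may take $a=LT\Delta^2/2$. By (7), we may take $\iota^0_{1,t}=2^{15}\Delta^2\ell_0$ and $\iota^1_{1,t}=0$. Then
$$\mathcal I=2^{14}\Delta^2R^{(0)}\le\frac1{16},$$
and therefore
$$R^{(0)}+R^{(1)}=2\bar R\ge\frac a4=2^{-21}\,\frac{LT}R .\qquad∎$$
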